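# Joint Policy Testing at Finite Confidence: A Square-Root Correction to the Characteristic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider certifying the signs of $J$ policy values, with error probability $\delta$, from one trajectory of a discounted Markov decision process with $S$ states. As $\delta\to0$, the optimal expected duration on ergodic instances is known to be $T^\star(p)\log(1/\delta)$, where $T^\star(p)$ is the characteristic time. We show that this benchmark can be polynomially too small at finite confidence. For all large $S$ and all $J$, we construct a rapidly mixing instance with discount factor $1/2$ on which, for every $\delta\le1/10$, every $\delta$-correct strategy needs

$$\Omega\Big(T^\star(p)\Big[\log(1/\delta)+\sqrt{S\,\min\{S,\log(J/\delta)\}}\Big]\Big)$$

steps in expectation. This holds even for strategies designed for that instance. We also prove a matching upper bound for such strategies, up to polylogarithmic factors. It applies to ergodic, polynomially conditioned instances with bounded horizon, at most $2^S$ policies, and a state that every transition enters with constant probability. In this class, the worst-case gap is of order $\sqrt S$ for one policy at constant confidence, and it persists until $\log(1/\delta)$ is of order $S$, up to logarithms.

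## 1. Introduction

In joint policy testing, a learner controls one trajectory of an unknown Markov decision process (MDP). It must decide which of $J$ given policies have positive value. Wang and Ariu (2026) identified the characteristic time $T^\star(p)$ of this problem. Every $\delta$-correct strategy needs $(1-o(1))T^\star(p)\log(1/\delta)$ steps as $\delta\to0$, and their algorithms approach this rate on ergodic instances. They leave sharper finite-$\delta$ guarantees open.

One might attribute any large discrepancy at fixed $\delta$ to the cost of learning where to sample. To remove that cost, let $\mathcal T_\delta(p)$ be the smallest expected duration at $p$ among all $\delta$-correct strategies. Such a strategy may be designed for $p$, provided it remains correct at other kernels. We ask how large $\mathcal T_\delta(p)$ can be relative to $T^\star(p)$.

The characteristic time compares $p$ with one alternative kernel at a time. A policy value, however, contains products of consecutive transition probabilities. Two perturbations that share a hidden sign pattern can therefore reverse its sign, although each perturbation averages to zero over the pattern. If the trajectory rarely makes the two transitions consecutively, the learner must detect the pattern through repeated visits to the same states.

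**Contributions.** First, we prove a finite-confidence lower bound (Theorem 2.4). For one policy and $\delta=1/10$, our instance has $T^\star(p)=O(S)$ but requires $\Omega(S^{3/2})$ steps. With exponentially many policies, $T^\star(p)$ is still $O(S)$, and $\Omega(S^2)$ steps are required.

Second, we bound $\mathcal T_\delta(p)$ from above on every nontrivial ergodic instance with a regeneration state (Theorem 3.3). The main step shows that every sign-flipping kernel is exposed by one of a fixed family of observations, each taking about $S$ values.

Together, these results determine the worst-case ratio $\mathcal T_\delta(p)/\max\{1,T^\star(p)\}$ over the class in Corollary 3.4. For $J\le2^S$ and $\delta\le1/10$, it equals

$$\log(1/\delta)+\sqrt{S\log(J/\delta)}$$

up to powers of $\log S$.

**Scope of the upper bound.** The strategy behind the upper bound is designed with knowledge of $p$, and we do not claim that it is computationally efficient. Its role is to limit how far any instance-specific lower bound can be strengthened. Its guarantee depends polynomially on the horizon and the inverse regeneration probability, and polylogarithmically on the conditioning of the instance.

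### 1.1. Related work

**Policy testing and Markovian data.** Ariu et al. (2025) studied policy testing with a generative model and observed that the set of alternatives is nonconvex. Wang and Ariu (2026) treated several policies on one trajectory, using the navigation constraints of Al Marjani et al. (2021). Recent instance-dependent bounds also cover sequential tests for Markov chains (Sethi et al., 2026) and certification from logged data (R. Wang, 2026). These works identify the coefficient of $\log(1/\delta)$, in the tradition of Garivier and Kaufmann (2016). Our additional term comes from mixtures of alternatives.

**Moderate confidence in bandits.** Chen et al. (2017) and Simchowitz et al. (2017) showed that characteristic times can be misleading at moderate confidence. Their bounds concern a strategy that must be fast across a family of instances. Indeed, Chen et al. show that on each of their hard instances, a tailored algorithm attains the characteristic time up to logarithmic factors. Our lower bound also applies to tailored strategies.

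**Hidden-sign constructions.** Mixing over random signs is a standard technique in distribution testing (Paninski, 2008). Robins et al. (2009) use shared signs to perturb bilinear functionals, and Foster et al. (2022) use planted sets of intermediate states in offline reinforcement learning. We borrow these ideas. Our construction must additionally keep $T^\star(p)$ small against all kernels, withstand adaptive control, and produce the dependence on $J$.

**Identity testing and off-policy evaluation.** Diakonikolas et al. (2018) determined the high-confidence complexity of identity testing in total variation. Daskalakis et al. (2018) treated Hellinger distance at constant confidence. We need both features and prove a version that loses one logarithm. Our pairing of a value residual with a flow residual is related to doubly robust evaluation (Uehara et al., 2020).

## 2. Problem setup and lower bound

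The MDP has a state space $\mathcal S$ of size $S$, a finite action space, and an unknown kernel $p$. The reward $r$ with $|r|\le1$, the initial law $\rho$, and the discount factor $\gamma\in(0,1)$ are known. Put $H=1/(1-\gamma)$. We call $i=(s,a)$ a *row* and write $p_i=p(\cdot\mid s,a)$ and $p_if=\sum_yp_i(y)f(y)$. The letters $c$ and $C$ denote positive absolute constants.

The stationary target policies $\pi^{(1)},\dots,\pi^{(J)}$ have values $V_{p,j}(\rho)\neq0$. A strategy starts at $s_0\sim\rho$, chooses actions adaptively, stops after $\tau$ transitions, and reports $J$ signs.

**Definition 2.1.** A strategy is *$\delta$-correct* if, under every kernel whose $J$ values are nonzero, the probability that it stops and reports some wrong sign is at most $\delta$. Let $\mathcal T_\delta(p)$ be the infimum of $\mathbb E_p[\tau]$ over these strategies.

### 2.1. Nontriviality and regeneration

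Let $r^{(j)}(s)=\sum_a\pi^{(j)}(a\mid s)r(s,a)$. Over all kernels, the smallest and largest values of policy $j$ are

$$v_j^-=\rho\cdot r^{(j)}+\gamma H\min_sr^{(j)}(s),\qquad v_j^+=\rho\cdot r^{(j)}+\gamma H\max_sr^{(j)}(s).$$

**Assumption 2.2 (Nontriviality and ergodicity).** The law $\rho$ has full support, $v_j^-<0<v_j^+$ for every $j$, and uniformly random actions induce an irreducible aperiodic chain under $p$.

These are the assumptions of Wang and Ariu (2026). We add one more.

**Assumption 2.3 (Regeneration).** There are a state $o$ and a number $\beta>0$ such that $p_i(o)\ge\beta$ for every row $i$.

### 2.2. Characteristic time and conditioning

Let $\Sigma_p$ be the set of stationary state-action distributions of $p$. Let $\mathrm{Alt}(p)$ be the set of kernels that reverse at least one sign. The characteristic time is defined by

$$\frac1{T^\star(p)}=\max_{\omega\in\Sigma_p}\ \inf_{q\in\mathrm{Alt}(p)}\ \sum_i\omega_i\,\mathrm{KL}(p_i,q_i).\tag{1}$$

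Set

$$T=\max\{1,T^\star(p)\},\qquad \kappa=\min_s\rho_s\cdot\min_j\min\{1,-v_j^-,v_j^+\},$$

$$\Lambda_0=\log\frac{4SHT}{\beta\kappa},\qquad \Lambda=\frac{H\Lambda_0}{\beta}.$$

Thus $\Lambda=O(\log S)$ when $H$ and $1/\beta$ are bounded and $T/\kappa$ is polynomial in $S$.

### 2.3. Finite-confidence lower bound

**Theorem 2.4.** *For every sufficiently large $S$ and every $J\ge1$, there is an instance with at most $S$ states, two actions, at most $J$ deterministic target policies, and $\gamma=1/2$, with the following properties.*

*(i) Assumptions 2.2 and 2.3 hold, with $\beta=1/2$, $\kappa\ge cS^{-3}$ and $T\le CS$.*

*(ii) For every $\delta\le1/10$,*

$$\mathcal T_\delta(p)\ \ge\ cS\Big[\log(1/\delta)+\sqrt{S\min\{S,\log(J/\delta)\}}\Big].$$

*In particular, (ii) holds with the leading factor $S$ replaced by $T$.*

Appendix A gives the proof. The alternatives used there have the same support as $p$ and also regenerate with probability at least $1/2$.

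## 3. A matching upper bound by verification

### 3.1. Design principles

**Independent observations.** The strategy follows a fixed stationary policy whose occupancy dominates half of an optimizer of (1). It keeps at most one transition from each excursion away from $o$. Under a kernel $q$, these observations are independent with a common law $P_q$. Appendix B.1 gives the definitions.

**Small alphabets.** Testing $P_q=P_p$ directly would involve every possible transition. We instead pass the observation through *channels*, meaning randomized maps, with about $S$ outputs each. They check that states deliver their predicted value and do not receive too much flow.

### 3.2. The two ingredients

Write $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Proposition 3.1 (Channels detect every alternative).** *Under Assumptions 2.2 and 2.3, there is a family $\mathcal F$ of at most $Je^{C\Lambda_0}$ channels, each with at most $CS\Lambda_0$ outputs, such that every $q\in\mathrm{Alt}(p)$ satisfies*

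$$\max_{\Psi\in\mathcal F}h^2(\Psi P_p,\Psi P_q)\ge\frac{c}{\Lambda^{10}T}.$$

**Proposition 3.2 (Hellinger identity test).** *Let $P$ be a distribution on $M$ points, let $l\ge1$ and $\varepsilon>0$, and let $n\ge C\log(2M)(\sqrt{Ml}+l)/\varepsilon$. There is a test using $\mathrm{Poisson}(2n)$ independent samples from $Q$ that accepts with probability at least $1-e^{-l}$ if $Q=P$, and with probability at most $e^{-l}$ if $h^2(P,Q)\ge\varepsilon$.*

The proofs are in Appendices B and C.

### 3.3. Main guarantee

**Theorem 3.3.** *Under Assumptions 2.2 and 2.3, for every $\delta\le1/10$,*

$$\mathcal T_\delta(p)\le C\Lambda^{12}\,T\Big[\log(J/\delta)+\sqrt{S\log(J/\delta)}\Big].$$

*The strategy achieving this bound depends on $p$. It stops almost surely under every kernel with nonzero values whose uniform-action chain is irreducible.*

**Corollary 3.4 (Worst-case ratio).** *Consider the instances with at most $S$ states and at most $J$ policies that satisfy Assumptions 2.2 and 2.3 with $\gamma\le1/2$, $\beta\ge1/2$ and $T/\kappa\le S^5$. For $S$ sufficiently large, $1\le J\le2^S$ and $\delta\le1/10$, the supremum over these instances satisfies*

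$$c\ \le\ \frac{\sup\,\mathcal T_\delta(p)/T}{\log(1/\delta)+\sqrt{S\log(J/\delta)}}\ \le\ C\log^{12}S.$$

Both statements are proved in Appendix D.

## 4. Conclusion

The characteristic time describes the limit $\delta\to0$. At constant confidence, it can underestimate the best achievable duration by a factor $\sqrt S$ for one policy and a factor $S$ for exponentially many. No improvement of the allocation, navigation or stopping rule removes these factors. On the class of Corollary 3.4, they are the largest possible up to logarithms.

**Limitations.** The two bounds match in the worst case over a class. They do not determine $\mathcal T_\delta(p)$ at each instance. We have not optimized the exponent of $\Lambda$.

**Future directions.** It remains to find the corresponding ratio without a regeneration state, and the additional cost for one strategy that must be fast at all instances.

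## References

Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. *NeurIPS*.

Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2025). Policy testing in Markov decision processes. arXiv:2505.15342.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3).

Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.

Daskalakis, C., Kamath, G., and Wright, J. (2018). Which distribution distances are sublinearly testable? *SODA*.

Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.

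Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10).

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

Simchowitz, M., Jamieson, K., and Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. *ICML Workshop on Hypothesis Testing*.

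Wang, R. (2026). The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

## Appendix roadmap

Appendix A proves the lower bound and can be read on its own. Appendix B constructs the channels, Appendix C gives the identity test, and Appendix D combines them. Auxiliary notation is local to each appendix.

## A. Proof of Theorem 2.4

### A.1. The instance

Set

$$m=\lfloor(S-1)/5\rfloor,\qquad \ell=\min\{m,\max\{1,\lfloor\log_4J\rfloor\}\},\qquad \eta=1/m.$$

The actions are $\pm1$. The states form four layers, and the transitions of $p$ do not depend on the action. In the table, each destination is uniform within its layer, and all remaining probability goes to the hub.

| Layer | States | Transitions under $p$ |
|---|---|---|
| hub | $o$ | a source with probability $\eta$; a relay with probability $1/4$ |
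| sources | $u\in[\ell]$ | a relay with probability $1/2$ |
| relays | $(y,\sigma)\in[m]\times\{\pm1\}$ | a sink with probability $\eta$ |
| sinks | $(z,\sigma')\in[\ell]\times\{\pm1\}$ | the hub only |

There are $1+2m+3\ell\le S$ states. The chain is irreducible, and every row gives probability at least $1/2$ to $o$.

The initial law is uniform on the sources with probability $1-\rho_0$, and uniform on all states with probability $\rho_0=\eta/1024$.

Define the *raw reward* $r_0$ to be $\mathbf 1\{a=\sigma'\}$ at sink $(z,\sigma')$ and zero elsewhere. The actual reward is $r=r_0-v_0/2$, so each value equals the raw value minus $v_0$. We will choose

$$v_0\in\Big(\frac{27}{32}\cdot\frac\eta{16},\ \frac78\cdot\frac\eta{16}\Big).$$

For $\theta\in\{\pm1\}^{2\ell}$, the policy $\pi_\theta$ plays $\theta_u$ at source $u$, plays $\theta_{\ell+z}$ at both sinks $(z,\pm1)$, and plays $+1$ elsewhere. It is rewarded at exactly $\ell$ sinks. If $J\ge4$, the targets are all $4^\ell\le J$ of these policies. Otherwise we keep just one.

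We have $v_j^-\le\rho_0-v_0\le-\eta/32$ and $v_j^+\ge1-v_0\ge1/2$. Hence $\kappa\ge cS^{-3}$.

### A.2. The characteristic time

**Lemma A.1.** *Every target has positive value under $p$, and $T^\star(p)\le Cm$.*

*Proof.* Fix $\pi_\theta$ and a kernel $q$ with $\mathrm{KL}(p_i,q_i)<\infty$ for all $i$. Choose a source, a relay and a rewarded sink independently and uniformly. Let $X_1,X_2$ be the values of $\log(p/q)$ on the two edges of this path, under the actions of $\pi_\theta$. By counting only rewards at time two and applying Jensen's inequality, the raw value under $q$ is at least

$$(1-\rho_0)\frac\eta{16}\,\mathbb E e^{-X_1-X_2}\ge(1-\rho_0)\frac\eta{16}\,e^{-\mathbb EX_1-\mathbb EX_2}.$$

For $q=p$ this exceeds $v_0$. If the value under $q$ is negative, then

$$\mathbb EX_1+\mathbb EX_2>\log\big(\tfrac87(1-\rho_0)\big)>\tfrac18.$$

The function $\psi(x)=e^{-x}-1+x$ is convex, nonnegative, and increasing for $x\ge0$. So $\mathbb E\psi(X_b)\ge\psi(1/16)$ for some $b\in\{1,2\}$. Moreover,

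$$\mathrm{KL}(p_i,q_i)\ge\sum_{y:\,p_i(y)>0}p_i(y)\,\psi\Big(\log\frac{p_i(y)}{q_i(y)}\Big).$$

Let $\omega$ be the stationary occupancy of uniform actions. The hub has mass at least $1/2$. Each source row therefore has mass at least $\eta/(4\ell)$, and each relay row at least $1/(32m)$. Summing over the edges of the paths above gives

$$\sum_i\omega_i\mathrm{KL}(p_i,q_i)\ge\frac\eta8\,\mathbb E\psi(X_1)+\frac\eta{32}\,\mathbb E\psi(X_2)\ge\frac{\eta\,\psi(1/16)}{32}.$$

The same bound is trivial if some row divergence is infinite, because $\omega$ has full support. ∎

This proves part (i).

### A.3. The alternatives

Let $\epsilon=3/4$. For a target $\pi_\theta$ and $\varphi\in\{\pm1\}^m$, define $q=q_{\theta,\varphi}$ by changing two kinds of transitions:

$$q\big((y,\sigma)\mid u,a\big)=\frac{1+\epsilon\,a\theta_u\sigma\varphi_y}{4m},\qquad q\big((z,\sigma')\mid(y,\sigma),a\big)=\frac{\eta\,(1-\epsilon\,\sigma\varphi_y\sigma'\theta_{\ell+z})}{2\ell}.$$

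The probabilities of moving between layers are unchanged.

**Lemma A.2.** *The policy $\pi_\theta$ has negative value under $q_{\theta,\varphi}$.*

*Proof.* Let $W$ be the raw value function. From $(y,\sigma)$, a rewarded sink is entered with probability $\frac\eta2(1-\epsilon\sigma\varphi_y)$. Thus

$$W(y,\sigma)\le\frac\eta4(1-\epsilon\sigma\varphi_y)+\frac12W(o).$$

The mean of $\sigma\varphi_y$ is $0$ for a relay entered from the hub. It is $\epsilon$ for a relay entered from a source under $\pi_\theta$. It follows that

$$W(u)\le\frac{7\eta}{256}+\frac38W(o),\qquad W(o)\le\frac{7\eta^2}{512}+\frac\eta{32}+\frac7{16}W(o).$$

For $\eta\le1/4$, these give $W(o)\le\eta/16$ and $W(u)\le\frac{13}{16}\cdot\frac\eta{16}$. Since $W\le2$,

$$\rho\cdot W\le\frac{13}{16}\cdot\frac\eta{16}+2\rho_0=\frac{27}{32}\cdot\frac\eta{16}<v_0.\qquad∎$$

Choose $v_0$ different from the finitely many raw values of the targets under these kernels. Definition 2.1 then applies to every $q_{\theta,\varphi}$.

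Fix a $\delta$-correct strategy with $\mathbb E_p\tau<\infty$, and put $L=\log(1/\delta)\ge\log10$. We will use the following bound on binary relative entropy:

$$\mathrm{kl}(x,y)\ge0.7L-\log2\ge L/3\qquad(x\ge0.7,\ y\le\delta).\tag{2}$$

First compare $p$ with a single alternative. Each source row has divergence $\frac14\log\frac{16}7\le\frac14$. Each relay row has divergence $\frac\eta2\log\frac{16}7\le\frac\eta2$. The expected number of source visits before $\tau$ is at most $1+\eta\mathbb E_p\tau$. The chain rule, data processing and (2) give $\frac14+\eta\mathbb E_p\tau\ge L/3$. Hence

$$\mathbb E_p\tau\ge mL/5.\tag{3}$$

### A.4. Reduction to independent samples

Set

$$K=\tfrac13\sqrt{m\max\{\ell,\min\{L,m\}\}},\qquad n=\lfloor mK/100\rfloor.$$

For large $S$ we have $200\le K\le m/3$. We will show that $\mathbb E_p\tau>n/10$.

Consider an experiment with two independent lists. Each contains $\mathrm{Poisson}(K)$ independent *marks* $(w,y,b)$, with $y\in[m]$ and $b\in\{\pm1\}$. In the first list $w\in\{1,\dots,\ell\}$, and in the second $w\in\{\ell+1,\dots,2\ell\}$. Under $\mathbb Q_0$ the marks are uniform. Under $\mathbb Q_{\theta,\varphi}$ their density with respect to the uniform law is $1+\epsilon b\theta_w\varphi_y$.

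**Lemma A.3.** *If $\mathbb E_p\tau\le n/10$, some test accepts with probability at least $0.7$ under $\mathbb Q_0$, and with probability at most $\delta$ under each $\mathbb Q_{\theta,\varphi}$ for which $\pi_\theta$ is a target.*

*Proof.* The sequence of layers is a Markov chain whose law is the same under $p$ and all the alternatives, whatever actions are played. Draw it first, for times $0,\dots,n$. Abort and reject if it contains three consecutive layers source, relay, sink. Otherwise run the strategy, filling in the states as follows.

- For a source followed by a relay, take a new mark $(u,y,b)$ from the first list. Show $u$, receive the action $a$, and show $(y,ab)$.
- For a relay followed by a sink, take a new mark $(\ell+z,y,b)$ from the second list and a fresh uniform sign $\sigma$. Show $(y,\sigma)$ and then $(z,-\sigma b)$.
- Draw every other state uniformly from its layer.

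Also abort and reject if a list is too short for the layer sequence.

The two kinds of pairs do not overlap. The first state of each pair is either the initial state or is entered from the hub, so its correct conditional law is uniform. Consequently, given the layer sequence and no abort, the simulation has the conditional law of a trajectory of $p$ under $\mathbb Q_0$, and of $q_{\theta,\varphi}$ under $\mathbb Q_{\theta,\varphi}$.

Accept if the strategy stops by time $n$ and reports only positive signs. By Lemma A.2, this has probability at most $\delta$ under each alternative.

It remains to bound the probability of an abort. The expected number of source and sink visits is at most $1+K/50$. By Markov's inequality, more than $K/2$ marks are needed with probability at most $2/K+1/25$. By Chebyshev's inequality, some list is shorter than $K/2$ with probability at most $8/K$. The forbidden pattern has probability at most $\eta(1+K/100)\le1/m+1/300$. These terms sum to less than $0.1$.

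Under $p$, a wrong answer and the event $\tau>n$ each have probability at most $0.1$. The acceptance probability under $\mathbb Q_0$ is therefore at least $0.7$. ∎

### A.5. No such test exists

*Case 1: $\ell\le\min\{L,m\}$.* Here $K^2\le mL/9$. Fix a target $\theta$, and let $\overline{\mathbb Q}$ be the average of $\mathbb Q_{\theta,\varphi}$ over uniform $\varphi$. Then

$$\frac{d\overline{\mathbb Q}}{d\mathbb Q_0}=\prod_{y=1}^m\frac12\Big[\prod(1+\epsilon b\theta_w)+\prod(1-\epsilon b\theta_w)\Big],$$

where the inner products run over the $N_y$ marks with index $y$.

The $y$-th factor equals $1$ if $N_y\le1$. By the arithmetic–geometric mean inequality, it is always at least $(1-\epsilon^2)^{N_y/2}$. Since $N_y\sim\mathrm{Poisson}(2K/m)$,

$$\mathrm{KL}(\mathbb Q_0,\overline{\mathbb Q})\le\frac12\log\frac{16}7\sum_y\mathbb E[N_y(N_y-1)]\le\frac{2K^2}m\le\frac{2L}9.$$

By (2), the test of Lemma A.3 would require a divergence of at least $L/3$.

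*Case 2: $\ell>\min\{L,m\}$.* Now $\ell>1$, so every $\pi_\theta$ is a target, and $K^2=m\ell/9$. Let $\overline{\mathbb Q}$ average over both $\theta$ and $\varphi$.

For independent uniform pairs $(\theta,\varphi)$ and $(\theta',\varphi')$, put $X=\theta\cdot\theta'$ and $Y=\varphi\cdot\varphi'$. These are independent sums of $2\ell$ and $m$ random signs. The Poisson product formula and the sub-Gaussian bounds for such sums give

$$1+\chi^2(\overline{\mathbb Q},\mathbb Q_0)=\mathbb E\exp\Big(\frac{K\epsilon^2XY}{\ell m}\Big)\le\mathbb E\exp\Big(\frac{X^2}{18\ell}\Big)\le\Big(1-\frac29\Big)^{-1/2}.$$

The total variation distance is therefore below $0.2$. The test of Lemma A.3 would require at least $0.6$.

In both cases $\mathbb E_p\tau>n/10\ge cmK$. Finally, $\max\{\ell,\min\{L,m\}\}\ge c\min\{S,\log(J/\delta)\}$. Together with (3), this proves part (ii). ∎

**Remark A.4 (The role of the single trajectory).** Take $J=1$. The raw reward at time two of a rollout from $\rho$ is Bernoulli. Its mean is at least $(1-\rho_0)\eta/4$ under $p$, and below $7\eta/32$ under every kernel with negative value. With resets to $\rho$, $O(S\log(1/\delta))$ transitions would therefore certify the sign at $p$.

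## B. Proof of Proposition 3.1

### B.1. Observations and perturbation costs

Let $\omega^\star$ attain (1). Let $\omega$ be the average of $\omega^\star$ and the stationary occupancy of uniform actions. The policy $\chi(a\mid s)\propto\omega_{sa}$ has full support, and its stationary occupancy under $p$ is $\omega$.

For a small absolute constant $c_0$, set

$$\varepsilon_0=c_0\Lambda^{-4},\qquad B=\Big\lceil\frac1\beta\log\frac{T}{\beta\varepsilon_0}\Big\rceil,\qquad \xi_0=\frac{\varepsilon_0\kappa}{2HT}.$$

Run $\chi$ from $o$ until the first return time $R\ge1$. Draw $t$ uniformly from $\{0,\dots,B-1\}$. The observation is $(s_t,a_t,s_{t+1})$ if $t<R$, and a blank symbol $\perp$ otherwise. Under a kernel $q$, its law has the form

$$P_q(s,a,y)=\mu_q(s)\chi(a\mid s)q(y\mid s,a),$$

with the remaining mass on $\perp$. Every channel below maps $\perp$ to $\perp$.

Put $n_i=T\mu_p(s)\chi(a\mid s)$ for $i=(s,a)$, so that $\sum_in_i\le T$. By the cycle formula for stationary laws, $\omega_i$ is at most the expected number of visits to $i$ in one excursion. Also, $\mathbb P_p(R>t)\le(1-\beta)^t$. Hence

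$$T\omega_i\le Bn_i+n_i',\qquad\text{where } n_i'\ge0 \text{ and } \sum_in_i'\le\varepsilon_0.\tag{4}$$

For a substochastic kernel $k$, define

$$\mathrm{cost}(k)=\sum_in_i\,h^2(p_i,k_i),$$

where the missing mass of $k_i$ is placed on an extra exit symbol.

Fix a target $\pi=\pi^{(j)}$. After replacing $r$ by $-r$ if necessary, assume that its value under $p$ is positive. Write $k^\pi$ for the induced state transition matrix and $V_k=(I-\gamma k^\pi)^{-1}r^{(j)}$.

### B.2. A margin against cheap perturbations

**Lemma B.1.** *Every stochastic kernel $k$ with $\mathrm{cost}(k)\le\varepsilon_0$ satisfies $\rho\cdot V_k\ge\xi_0$.*

*Proof.* Suppose $\rho\cdot V_k<\xi_0$. Let $s_*$ minimize $V_k$, and put $G=\max_s(k^\pi V_k)(s)-V_k(s_*)$. The Bellman equation at a state of smallest reward gives $V_k(s_*)\le H(\min_sr^{(j)}(s)+\gamma G)$. Therefore

$$\rho\cdot V_k\le\rho\cdot r^{(j)}+\gamma V_k(s_*)+\gamma G\le v_j^-+\gamma HG.$$

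Obtain $k'$ from $k$ by redirecting a fraction $x=\varepsilon_0/T$ of every row to $s_*$. In the identity

$$V_k-V_{k'}=\gamma(I-\gamma k'^\pi)^{-1}(k^\pi-k'^\pi)V_k,$$

the vector $(k^\pi-k'^\pi)V_k$ is nonnegative and has largest entry $xG$. Thus

$$\rho\cdot V_{k'}\le\rho\cdot V_k-\frac{x\min_s\rho_s}{H}\,(\rho\cdot V_k-v_j^-)\le\xi_0-\frac{x\kappa}H=-\xi_0.$$

Now let $k''=(1-\zeta)k'+\zeta p$, with $\zeta=\xi_0/(4H^2)$. This changes the value by at most $2\zeta H^2=\xi_0/2$, so $k''\in\mathrm{Alt}(p)$. Convexity gives $h^2(p_i,k''_i)\le h^2(p_i,k_i)+2x$.

If $Q\ge\zeta P$, then $\mathrm{KL}(P,Q)\le(2+\log(1/\zeta))h^2(P,Q)$ (Birgé and Massart, 1998, Lemma 5). Combining this with (1), (4) and $\omega\ge\omega^\star/2$ yields

$$1\le2T\sum_i\omega_i\mathrm{KL}(p_i,k''_i)\le2\big(2+\log(1/\zeta)\big)(B+4)\,\varepsilon_0.$$

Both $2+\log(1/\zeta)$ and $B+4$ are at most $C\Lambda\log(2/\varepsilon_0)$. The right side is therefore at most $C\Lambda^2\sqrt{\varepsilon_0}=C\sqrt{c_0}$. For small $c_0$ this is a contradiction. ∎

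### B.3. Two channels suffice when values are nonnegative

Fix the parameters

$$\xi=\frac{\xi_0}{4H},\quad N=\Big\lceil H\log\frac{8H^2}{\xi}\Big\rceil,\quad \alpha=\frac1{2N},\quad \varepsilon_1=\frac{\varepsilon_0}2,\quad \varepsilon_2=\frac{\varepsilon_1}{16N},\quad \varepsilon=\Big(\frac{\varepsilon_2}{30}\Big)^2.$$

Then $\gamma^N\le\xi/(8H^2)$ and $\log(1/\xi)\le C\Lambda_0$. In particular, $N\le C\Lambda$ and $\varepsilon\ge c\Lambda^{-10}$.

Define $P_q^\circ$ like $P_q$, but with $\mu_p$ in place of $\mu_q$. Say that $q$ *passes* a channel $\Psi$ if

$$T\,h^2(\Psi P_p,\Psi P_q^\circ)\le\varepsilon.$$

**Lemma B.2.** *Let $\nu$ be a distribution on $\mathcal S$, and let $f:\mathcal S\to[-2,2]$. Write $V^f_k=(I-\gamma k^\pi)^{-1}f$ and*

$$v^*=\min\{\nu\cdot V^f_k:\ k\text{ substochastic},\ \mathrm{cost}(k)\le\varepsilon_1\}.$$

*There are two channels, each with at most $CS\Lambda_0$ outputs, such that every stochastic kernel $q$ that passes both and has $V_q^f\ge0$ satisfies $\nu\cdot V_q^f\ge v^*-\xi$.*

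*Proof.* We first delete transitions that are too influential for their sampling weight. We then bound the variance of what remains and construct the channels.

**Step 1: deleting influential transitions.** For $0\le k\le p$, let

$$\mathrm{del}(k)=\sum_{i,y}n_i\big(p_i(y)-k_i(y)\big).$$

Since $h^2$ is at most the $\ell_1$ distance, $\mathrm{cost}(k)\le2\,\mathrm{del}(k)$.

Let $U_k$ be the unique solution of $U_k=\max\{0,f+\gamma k^\pi U_k\}$. It is continuous and nondecreasing in $k$, and it satisfies $\max\{0,V_k^f\}\le U_k\le2H$. Whenever $\mathrm{del}(k)\le\varepsilon_1/2$, we therefore have

$$\Delta_k:=\nu\cdot U_k-(v^*-\xi)\in[\xi,5H].$$

Choose $k$ to minimize $\log\Delta_k+\mathrm{del}(k)/\varepsilon_2$ over this compact set. Write $U=U_k$ and $\Delta=\Delta_k$. Comparison with $p$ gives

$$\mathrm{del}(k)\le\varepsilon_2\log(5H/\xi)\le\varepsilon_1/16.$$

So any positive entry of $k$ can be decreased slightly without leaving the feasible set.

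Let $\mathcal C=\{s:U(s)>0\}$. Define the discounted occupancies of the chain killed outside $\mathcal C$:

$$d^0=\nu\mathbf 1_{\mathcal C},\qquad d^{t+1}=\gamma(d^tk^\pi)\mathbf 1_{\mathcal C},\qquad d=\sum_{t\ge0}d^t.$$

For any such state measure, write $d_i=d(s)\pi(a\mid s)$ when $i=(s,a)$.

A small decrease of $k_i(y)$ leaves $\mathcal C$ unchanged, by continuity and monotonicity. It decreases $\nu\cdot U$ at rate $\gamma d_iU(y)$. With $\lambda=\Delta/\varepsilon_2$, optimality thus gives

$$\gamma d_iU(y)\le\lambda n_i\qquad\text{whenever }k_i(y)>0.$$

Let $z_i(y)=k_i(y)/p_i(y)$, with $0/0=0$. We can now define $w_i(y)\in[0,1]$ by

$$\gamma d_i\,z_i(y)U(y)=\lambda n_i\,w_i(y),\tag{5}$$

taking $w_i=0$ when $n_i=0$. Put $g_i=w_i-p_iw_i$, so that $|g_i|\le1$ and $p_ig_i=0$.

**Step 2: the remaining variance is small.** We claim that

$$\Sigma:=\sum_in_i\,p_i(g_i^2)\le1.\tag{6}$$

Suppose not, and put $x=4\varepsilon_2/\Sigma\le\alpha$. Define a stochastic kernel $p_i'=p_i\cdot(1-xg_i)$ and a substochastic kernel $k_i'=z_i\cdot p_i'$, where both products are entrywise. We have

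$$h^2(p_i,p_i')\le x^2p_i(g_i^2),\qquad h^2(p_i',k_i')\le3\sum_y\big(p_i(y)-k_i(y)\big).$$

The triangle inequality gives $\mathrm{cost}(k')\le2x^2\Sigma+6\,\mathrm{del}(k)\le\varepsilon_1$.

Let $b_i=\gamma(k_i-k_i')U\le2H$. By (5), $d_ib_i=x\lambda n_ip_i(g_i^2)$. If $d_i=0$, then $g_i=0$ and $b_i=0$. Hence all $b_i$ are nonnegative, and $\sum_id_ib_i=4\Delta$.

It follows that $U\ge f+\gamma k'^\pi U$, so $D=U-V^f_{k'}$ is nonnegative. Since $k'\ge(1-\alpha)k$, every $s\in\mathcal C$ satisfies

$$D(s)\ge\sum_a\pi(a\mid s)b_{sa}+(1-\alpha)\gamma(k^\pi D)(s).$$

Iterate this inequality, using $(1-\alpha)^t\ge1/2$ for $t<N$:

$$\nu\cdot D\ge\frac12\sum_{t<N}\sum_id^t_ib_i\ge\frac12\big(4\Delta-2H^2\gamma^N\big)\ge\Delta.$$

Thus $\nu\cdot V^f_{k'}\le v^*-\xi$, contradicting the definition of $v^*$. This proves (6).

**Step 3: two residuals control the value.** Let $q$ be stochastic with $V_q^f\ge0$. Put $E=(U-V^f_q)^+$. Then $0\le E\le U$, and

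$$q_iV_q^f\ge q_i(z_iV^f_q)\ge q_i(z_iU)-q_i(z_iE).$$

Define $u(s)=\gamma\sum_a\pi(a\mid s)(p_{sa}-q_{sa})(z_{sa}U)$. Subtracting the Bellman equations gives, for $s\in\mathcal C$,

$$E(s)\le|u(s)|+\gamma\sum_a\pi(a\mid s)\,q_{sa}(z_{sa}E).\tag{7}$$

Let $\bar d=\sum_{t<N}(1+\alpha)^td^t$. Since $(1+\alpha)^N\le2$, we have $\bar d\le2d$. Since $E$ vanishes outside $\mathcal C$,

$$\bar d\cdot E=\nu\cdot E+(1+\alpha)\gamma\sum_i\bar d_i\,p_i(z_iE)-(1+\alpha)^Nd^N\cdot E.$$

Put $\bar w_{sa}=w_{sa}\,\bar d(s)/(2d(s))$, with $0/0=0$. Its values lie in $[0,1]$. Multiply (7) by $\bar d(s)$ and sum over $s$. Using the last identity, (5), and $0\le E\le U$, we obtain

$$\nu\cdot E\le2\lambda R_1+2\lambda R_2+4H\gamma^N,\tag{8}$$

where

$$R_1=\sum_s\Big|\sum_an_{sa}(p_{sa}-q_{sa})g_{sa}\Big|,\qquad R_2=\sum_y\Big(\sum_in_i\bar w_i(y)\big[q_i(y)-(1+\alpha)p_i(y)\big]\Big)^+.$$

**Step 4: the value channel.** Given $(s,a,y)$, round $g_{sa}(y)$ randomly and without bias to a neighboring point $G$ of the grid

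$$\{0\}\cup\{\pm2^{-t}:0\le t\le\lceil\log_2T\rceil\}.$$

Output $(s,G)$. This channel has at most $CS\Lambda_0$ outputs.

Let $P$ and $Q$ be $T$ times its output laws under $P_p$ and $P_q^\circ$, restricted to nonblank outputs. Since $G^2\le4g_{sa}(y)^2+1/T$, inequality (6) gives $\sum P(s,G)G^2\le5$. Also,

$$|Q-P|\le(\sqrt Q-\sqrt P)^2+2\sqrt P\,|\sqrt Q-\sqrt P|.$$

If $q$ passes this channel, Cauchy–Schwarz yields

$$R_1\le\sum_{s,G}|G|\,|Q(s,G)-P(s,G)|\le\varepsilon+2\sqrt{5\varepsilon}\le6\sqrt\varepsilon.$$

**Step 5: the flow channel.** Given $(i,y)$, output $y$ with probability $\bar w_i(y)$, and output $\perp$ otherwise. For nonnegative numbers $P,Q$,

$$\big(Q-(1+\alpha)P\big)^+\le(1+1/\alpha)(\sqrt Q-\sqrt P)^2.$$

If $q$ passes this channel, then $R_2\le3N\varepsilon$.

Substituting both bounds in (8) gives

$$\nu\cdot E\le12\lambda\sqrt\varepsilon+6N\lambda\varepsilon+\xi/2\le\Delta/2+\xi/2\le\Delta.$$

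Hence $\nu\cdot V_q^f\ge\nu\cdot U-\Delta=v^*-\xi$. ∎

### B.4. Removing nonnegativity

Consider every $\underline v\in\{-H,-H+\xi,-H+2\xi,\dots\}\cap[-H,H]$. Apply Lemma B.2 with $f=r^{(j)}-(1-\gamma)\underline v$, taking $\nu$ to be $\rho$ and each point mass in turn. This produces at most $2(S+1)(2H/\xi+1)\le e^{C\Lambda_0}$ channels.

**Lemma B.3.** *If $q$ passes all these channels, then $\rho\cdot V_q>0$.*

*Proof.* Let $s_*$ minimize $V_q$. Take the largest grid point $\underline v\le V_q(s_*)$, with its corresponding $f$. Then $V_q^f=V_q-\underline v\ge0$ and $V_q^f(s_*)\le\xi$. Lemma B.2 supplies substochastic kernels $k^1,k^2$, each of cost at most $\varepsilon_0/2$, with

$$\rho\cdot V^f_{k^1}\le\rho\cdot V_q^f+\xi,\qquad V^f_{k^2}(s_*)\le2\xi.$$

Let $W=\min\{V^f_{k^1},V^f_{k^2}\}$. In each row, choose $k_i\in\{k^1_i,k^2_i\}$ to minimize $k_iW$. Then $f+\gamma k^\pi W\le W$, so $V^f_k\le W$. Moreover, $\mathrm{cost}(k)\le\varepsilon_0$.

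Send the missing mass of every row of $k$ to $s_*$, and call the resulting stochastic kernel $\hat k$. By data processing, this does not increase the cost. Since $V^f_k(s_*)\le2\xi$,

$$V^f_{\hat k}-V^f_k=\gamma(I-\gamma\hat k^\pi)^{-1}(\hat k^\pi-k^\pi)V^f_k\le2H\xi.$$

Adding back $\underline v$ and applying Lemma B.1, we get

$$\xi_0\le\rho\cdot V_{\hat k}\le\rho\cdot V_q+3H\xi=\rho\cdot V_q+\tfrac34\xi_0.\qquad∎$$

*Proof of Proposition 3.1.* Let $\mathcal F$ contain these channels for all $J$ targets, together with $\Psi_0(s,a,y)=s$. Suppose that $h^2(\Psi P_p,\Psi P_q)\le\varepsilon/(4T)$ for every $\Psi\in\mathcal F$.

The laws $P_q$ and $P_q^\circ$ have the same conditional distribution given $s$. Hence

$$h(P_q,P_q^\circ)=h(\Psi_0P_q,\Psi_0P_p).$$

By data processing and the triangle inequality, $q$ passes every channel. Lemma B.3 shows that $q$ preserves every sign, so $q\notin\mathrm{Alt}(p)$. Since $\varepsilon\ge c\Lambda^{-10}$, the proposition follows. ∎

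## C. Proof of Proposition 3.2

Put $R=\sqrt{Ml}+l$ and $t=\min\{1,\sqrt{l/M}\}$. Then $tM\le R$ and $l/t\le R$.

Assign each sample to one of two groups by a fair coin. Add an independent $\mathrm{Poisson}(t)$ variable to every count. This gives independent counts $X_y,X_y'$, each Poisson with mean $b_y=nQ(y)+t$. Set $a_y=nP(y)+t$ and $z_y=(\sqrt{a_y}-\sqrt{b_y})^2$.

Adding $t$ increases a square root by an amount in $[0,\sqrt t]$. So $h^2(P,Q)\ge\varepsilon$ implies

$$\sum_yz_y\ge n\varepsilon/2-R.\tag{9}$$

The test accepts when both of the following checks succeed.

**Many small deviations.** Let $\bar a_y=\min\{a_y,1\}\ge t$ and $\phi_y(b)=\mathbb P(\mathrm{Poisson}(b)\ge\lceil a_y\rceil)$. Then $\phi_y(a_y)\le\bar a_y$. Whenever $|\sqrt b-\sqrt{a_y}|\le1/2$,

$$\phi_y'(b)=\mathbb P\big(\mathrm{Poisson}(b)=\lceil a_y\rceil-1\big)\ge c/\sqrt{\max\{a_y,1\}}.$$

For $a_y\le1$ this holds because the derivative is $e^{-b}$. For $a_y>1$ it follows from Stirling's formula. Integrating, and using monotonicity outside this range, gives

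$$m_y:=\frac{(\phi_y(b_y)-\phi_y(a_y))^2}{\bar a_y}\ge c\min\{z_y,1\}.$$

Let $I_y=\mathbf 1\{X_y\ge\lceil a_y\rceil\}-\phi_y(a_y)$, and define $I_y'$ from $X'_y$ in the same way. The statistic $Z=\sum_yI_yI_y'/\bar a_y$ has mean $m=\sum_ym_y$. Its summands are independent and bounded in absolute value by $1/t$.

Since $\mathbb EI_y^2\le2\bar a_y+|\phi_y(b_y)-\phi_y(a_y)|$, the $y$-th summand has second moment at most $8+2m_y/t$. By Bernstein's inequality, with probability at least $1-e^{-l}/2$,

$$|Z-m|\le C\big(\sqrt{(M+m/t)\,l}+l/t\big)\le m/2+C_1R.\tag{10}$$

The first check requires $Z\le C_1R$. On event (10), it succeeds if $Q=P$. For any $Q$, its success on that event implies $m\le4C_1R$, and hence

$$\sum_y\min\{z_y,1\}\le C_2R.\tag{11}$$

**Few large deviations.** The Poisson Chernoff bounds give $\mathbb P((\sqrt{X_y}-\sqrt{b_y})^2\ge x)\le2e^{-x}$. Consequently $\mathbb E\exp\big((\sqrt{X_y}-\sqrt{b_y})^2/2\big)\le3$. By a union bound, with probability at least $1-e^{-l}/2$, every set $Y$ of at most $C_2R$ points satisfies

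$$\sum_{y\in Y}(\sqrt{X_y}-\sqrt{b_y})^2\le C_3R\log(2M).\tag{12}$$

The second check requires these inequalities with $a_y$ in place of $b_y$. On event (12), it succeeds if $Q=P$.

Now suppose that both events hold and both checks succeed. By (11), the set $\{y:z_y>1\}$ has at most $C_2R$ points. The triangle inequality on this set, together with (11) on its complement, gives

$$\sum_yz_y\le C_2R+4C_3R\log(2M).$$

This contradicts (9) when the constant in the condition on $n$ is large enough. Both error probabilities are therefore at most $e^{-l}$. ∎

## D. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Follow $\chi$, wait until the trajectory reaches $o$, and then make attempts $k=1,2,\dots$.

In attempt $k$, set $l_k=\log(2^{k+1}|\mathcal F|/\delta)$. Collect observations from $\mathrm{Poisson}(2n_k)$ fresh excursions, where

$$n_k=C\,k\,\Lambda_0^2\Lambda^{10}\,T\Big[\log(J/\delta)+\sqrt{S\log(J/\delta)}\Big].$$

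For every $\Psi\in\mathcal F$, pass these same observations through $\Psi$ and run the test of Proposition 3.2 against $\Psi P_p$. Use confidence parameter $l_k$ and the separation from Proposition 3.1. The sample size suffices because $M\le CS\Lambda_0$ and $l_k\le Ck\Lambda_0\log(J/\delta)$. If every test accepts, stop and report the signs of $p$.

Under $q\in\mathrm{Alt}(p)$, some fixed channel has the required separation. Attempt $k$ thus accepts with probability at most $e^{-l_k}\le\delta2^{-k-1}$. An excursion that never ends only prevents acceptance. The total error probability is at most $\delta/2$.

Under $p$, each attempt fails with probability at most $|\mathcal F|e^{-l_k}\le1/4$, independently of earlier attempts. The initial wait and each excursion have mean length at most $1/\beta$. Therefore

$$\mathbb E_p\tau\le\frac1\beta\Big(1+2\sum_{k\ge1}4^{-(k-1)}n_k\Big)\le C\Lambda^{12}\,T\Big[\log(J/\delta)+\sqrt{S\log(J/\delta)}\Big].$$

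To obtain termination at other ergodic kernels, run a second stopping rule on the same trajectory. Let $N_i(t)$ be the row counts and $\hat p(t)$ the empirical kernel. Under any sampling rule, with probability at least $1-\delta/2$, the true kernel $q$ satisfies

$$\sum_iN_i(t)\,\mathrm{KL}(\hat p_i(t),q_i)\le\log\frac2\delta+(S-1)\sum_i\log\Big(e\Big[1+\frac{N_i(t)}{S-1}\Big]\Big)\quad\text{for all }t.$$

This is inequality (18) in Wang and Ariu (2026). Stop also when all kernels satisfying the inequality at time $t$ have the same nonzero signs, and report those signs.

The second rule adds at most $\delta/2$ to the error probability and can only shorten the run. If the uniform-action chain of $q$ is irreducible, every row has positive limiting frequency under $\chi$. The confidence set then shrinks to $\{q\}$ almost surely. If the values under $q$ are nonzero, the rule therefore stops. ∎

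*Proof of Corollary 3.4.* On the stated class, $\Lambda\le C\log S$. Since $J\le2^S$, we also have $\log J\le\sqrt{S\log J}$. Theorem 3.3 gives the upper bound.

For large $S$, the instance of Theorem 2.4 belongs to the class, because $T/\kappa\le CS^4\le S^5$. If $\log(J/\delta)\le S$, that theorem gives the lower bound directly. Otherwise it gives $\mathcal T_\delta(p)/T\ge c(\log(1/\delta)+S)$. This suffices, since $\sqrt{S\log(J/\delta)}\le S+\log(1/\delta)$. ∎
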